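\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Short Proofs of the Asymptotic Efficiency of Selection Procedures for Independent Gaussian Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation studies often apply ranking and selection procedures to a very large number of populations. Jacobovic and Zuk determined the cost of the classic procedures in this regime. They extended the Robbins--Siegmund sample size to the selection of a subset of varying size, and showed that Rinott's two-stage procedure needs $2^{2/\nu}$ times as many samples as that of Dudewicz and Dalal, where $\nu+1$ is the size of the first stage. We prove each result in a few lines from one exact identity, without extreme value theory or hypergeometric functions. We also prove their two limit theorems for partial maxima by a single argument. The proofs give slightly more than was stated: the subset result is uniform in the size of the subset, and the factor $2^{2/\nu}$ disappears when Rinott's exact constant is used.
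\end{abstract}

\section{Introduction}

An experimenter who compares many noisy alternatives, such as simulated designs of a system, must decide how often to sample each of them. In the indifference-zone approach of Bechhofer \cite{Bech}, the sample must guarantee a prescribed probability of correct selection whenever the best means are separated from the rest by a given amount. A single stage suffices for Gaussian populations with a known common variance. For unknown variances the classic solutions are the two-stage procedures of Dudewicz and Dalal \cite{DD} and Rinott \cite{Rin}. A survey is given in \cite{HFL}.

Robbins and Siegmund \cite{RS} found how the single-stage sample size grows with the number of populations when one population is selected. Jacobovic and Zuk \cite{JZ} obtained three principal results: a pair of limit theorems for linear combinations of maxima, a generalization of \cite{RS} to subsets, and the asymptotic relative efficiency of the two-stage procedures. They deduce the last two from the first, together with the extreme value limits of the Gaussian and Student distributions. The later comparison in \cite{Jac} takes their two-stage asymptotics as input.

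We prove all three results, independently of one another. Section~\ref{sec:max} treats Theorems 2.1 and 2.2 of \cite{JZ}, each of which needs a small correction. Section~\ref{sec:RS} proves their Theorem 3.1. It needs only the tightness of centered Gaussian maxima, which follows by shifting the Gaussian density. Section~\ref{sec:two} proves their Theorems 4.1 and 4.2, which carry the main conclusion of that paper. There the factor $2$ comes from choosing which of two summands is the larger. This device is due to Asmussen and Kroese \cite{AK}, who used it for rare event simulation. The tools are thus known; the contribution is to apply them directly to the equations that define the procedures. Remarks~\ref{rem:one}--\ref{rem:three} compare each proof with the closest earlier ones.

The $u$-quantile of a c.d.f.\ $H$ is $\inf\{x:H(x)\ge u\}$. We use the following observation.
\begin{itemize}
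\item[(Q)] If c.d.f.'s $H_k$ converge to $H$ pointwise near $q$, and $H(q-\epsilon)<u<H(q+\epsilon)$ for all small $\epsilon>0$, then the $u$-quantile of $H_k$ tends to $q$.
\end{itemize}
Indeed, for each such $\epsilon$ the two strict inequalities eventually hold for $H_k$.

\section{Linear Combinations of Partial Maxima}\label{sec:max}

Let $X_1,X_2,\ldots$ be i.i.d.\ with a continuous c.d.f.\ $F$. Assume that $a_n(\max_{i\le n}X_i-b_n)$ converges in law to a variable with continuous c.d.f.\ $F_Y$, where $a_n>0$ for large $n$. For each $k$ take $m$ disjoint blocks of $\{1,\ldots,k\}$ with sizes $\delta_k^{(t)}\to\delta^{(t)}\in\mathbb N\cup\{\infty\}$, $t=1,\ldots,m$. Let $M_k^{(t)}$ be the maximum of the $X_i$ over block $t$, and put
\[
\big(A_k^{(t)},\,B_k^{(t)},\,F_t\big):=
\begin{cases}
\big(1,\ 0,\ F^{\delta^{(t)}}\big) & \text{if }\delta^{(t)}<\infty,\\
\big(a_{\delta_k^{(t)}},\ b_{\delta_k^{(t)}},\ F_Y\big) & \text{if }\delta^{(t)}=\infty.
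\end{cases}
\]
In both cases the c.d.f.\ of $W_k^{(t)}:=A_k^{(t)}\big(M_k^{(t)}-B_k^{(t)}\big)$ converges pointwise to the continuous c.d.f.\ $F_t$. Fix $\alpha\in\mathbb R^m$ and a real sequence $\{\xi_k\}$.

\begin{theorem}\label{thm:max}
Let $r_k>0$ satisfy $r_k/A_k^{(t)}\to\lambda_t\in[0,\infty)$ for every $t$, and suppose that
\[
\ell_k:=r_k\Big(\xi_k-\sum_t\alpha_tB_k^{(t)}\Big)\longrightarrow\ell\in[-\infty,\infty].
\]
Let $V:=\sum_t\alpha_t\lambda_tW_t$, where the $W_t\sim F_t$ are independent. Unless $V\equiv0$ and $\ell=0$,
\[
\PP\Big(\sum_t\alpha_tM_k^{(t)}\le\xi_k\Big)\longrightarrow\PP(V\le\ell).
\]
\end{theorem}

Theorem 2.1 of \cite{JZ}, where $\lim a_n\in(0,\infty]$, is the case $r_k=1$. Their Theorem 2.2, where $a_n\to0$, is the case $r_k=A_k^{(t^*)}$ for a block $t^*$ with $\delta^{(t^*)}=\infty$.

\subsection{Proof}

The event in question is $\{V_k\le\ell_k\}$, where $V_k:=\sum_t\alpha_t\big(r_k/A_k^{(t)}\big)W_k^{(t)}$ has independent summands. We may therefore take independent uniform variables $U_1,\ldots,U_m$ on $(0,1)$ and realize $W_k^{(t)}$ and $W_t$ as the $U_t$-quantiles of their own laws. A c.d.f.\ is flat at only countably many levels, so (Q) gives $W_k^{(t)}\to W_t$, and hence $V_k\to V$, almost surely. Also $\PP(V=\ell)=0$, since either $V$ has an atomless independent summand or $V\equiv0\neq\ell$. Thus $\mathbf 1\{V_k\le\ell_k\}\to\mathbf 1\{V\le\ell\}$ almost surely, and bounded convergence applies. \qed

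\begin{remark}\label{rem:one}
Representing maxima by quantiles is classical; see e.g.\ \cite{Barbe}. Here it replaces the two lemmata and the case distinctions of \cite{JZ}. Our statement departs from the printed ones in two places, and both changes are necessary.
\begin{enumerate}
\item The case $V\equiv0$, $\ell=0$ is not excluded in \cite{JZ}. For one Gaussian block with the Gumbel normalization, $r_k=\alpha_1=1$ and $\xi_k=B_k^{(1)}$, the limit is $e^{-1}$, whereas $\PP(V\le0)=1$.
\item Their Theorem 2.2 is stated with the factor $a_k$ in $\ell_k$, but proved with $A_k^{(t^*)}$. Take $F(x)=e^{-1/x}$ for $x>0$, $a_n=1/n$, $b_n=0$, two blocks of size $\sim k/2$, $\alpha=(1,0)$ and $\xi_k=k$. The limit is $e^{-1/2}$, whereas the factor $a_k$ would give $e^{-1}$.
\end{enumerate}
\end{remark}

\section{The Generalized Robbins--Siegmund Result}\label{sec:RS}

This section concerns selection with a known common variance. Subsection~\ref{sec:frame} expresses the sample size as a quantile, and Subsection~\ref{sec:size} locates that quantile.

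\subsection{Statistical Framework}\label{sec:frame}

There are $k$ independent Gaussian populations with known variance $\sigma^2$ and unknown means, labeled for the analysis so that $\theta_1\le\cdots\le\theta_k$. It is assumed that $\theta_{k-s+1}-\theta_{k-s}\ge\Delta$ for a given $\Delta>0$. One draws $N$ observations from each population and selects the $s$ largest sample means.

The sample means are $\theta_i+\sigma Z_i/\sqrt N$ with independent standard Gaussian $Z_i$. The selection is correct when $Z_i-Z_j<\sqrt N(\theta_j-\theta_i)/\sigma$ for all $i\le k-s<j$. Each gap $\theta_j-\theta_i$ here is at least $\Delta$, and all of them can equal $\Delta$. Hence the least probability of correct selection is
\begin{equation}\label{eq:pcs}
\PP\big(M_{k-s}+M'_s\le\Delta\sqrt N/\sigma\big),
\end{equation}
where $M_n:=\max_{i\le n}Z_i$, and $M'_s:=\max_{k-s<j\le k}(-Z_j)$ has the law of $M_s$. As in \cite{JZ}, for $p\in(0,1)$ let $N^*_{k,s}(p)$ be the real $N>0$ at which \eqref{eq:pcs} equals $p$.

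\subsection{Asymptotic Sample Size}\label{sec:size}

\begin{theorem}\label{thm:RS}
Fix $p\in(0,1)$. For all large $k$ and all $1\le s<k$, the number $N^*_{k,s}(p)$ exists, is unique, and satisfies
\begin{equation}\label{eq:RS}
\frac{\Delta}{\sigma}\sqrt{N^*_{k,s}(p)}=\sqrt{2\ln(k-s)}+\sqrt{2\ln s}+O(1),
\end{equation}
where the implied constant depends only on $p$. In particular, if $1\le s_k\le k-s_k$ and $\ln s_k/\ln(k-s_k)\to C$, then
\[
N^*_{k,s_k}(p)\sim\frac{2\sigma^2(1+\sqrt C)^2}{\Delta^2}\,\ln(k-s_k).
\]
\end{theorem}

\begin{proof}
Put $\beta_n:=\sqrt{2\ln n}$. The standard Gaussian density satisfies $n\phi(\beta_n+t)=e^{-\beta_nt}\phi(t)$, so
\begin{equation}\label{eq:shift}
I_n(x):=n\,\PP(Z_1>\beta_n+x)=\int_x^\infty e^{-\beta_nt}\phi(t)\,dt .
\end{equation}
As $n$ grows, the integrand decreases to $0$ for $t>0$ and increases to $\infty$ for $t<0$. Therefore
\[
\PP(M_n>\beta_n)\le I_n(0)\to0,\qquad \PP(M_n\le\beta_n-1)\le e^{-I_n(-1)}\to0 .
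\]
It follows that some $K=K(p)$ satisfies
\begin{equation}\label{eq:tight}
\PP(|M_n-\beta_n|>K)<\tfrac12\min(p,1-p)\qquad\text{for every }n\ge1,
\end{equation}
because $K=1$ works for all but finitely many $n$ and can be enlarged to cover those.

So $M_{k-s}+M'_s$ is farther than $2K$ from $\beta_{k-s}+\beta_s$ with probability less than $\min(p,1-p)$. Its c.d.f.\ is continuous and strictly increasing, and thus equals $p$ at a single point, which lies within $2K$ of $\beta_{k-s}+\beta_s$. This point is positive for large $k$, since $\beta_{k-s}+\beta_s\ge\sqrt{2\ln(k/2)}$. By \eqref{eq:pcs} this gives existence, uniqueness and \eqref{eq:RS}. For the last assertion, divide \eqref{eq:RS} by $\beta_{k-s_k}$ and square.
\end{proof}

\begin{remark}\label{rem:two}
The reduction \eqref{eq:pcs} is standard and also starts the proof in \cite{JZ}. That proof continues with the Gumbel limit, its normalizing constants and their Theorem 2.1. It assumes that $s_k$ converges, and treats finite and infinite limits separately. None of this is needed above.

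The concentration of $M_n$ near $\beta_n$ is classical \cite{Gne}. It is usually derived from two-sided bounds on Mills' ratio, which the familiar change of mean \eqref{eq:shift} avoids. The threshold $\beta_{k-s}+\beta_s$ also governs exact recovery of a sparse Gaussian mean \cite{BNST}, and Gao and Stoev \cite{GS} derive such thresholds from the concentration of maxima.
\end{remark}

\section{Two-Stage Procedures}\label{sec:two}

We now turn to unknown variances. After recalling the two procedures, we find the asymptotics of both of their constants in one proof.

\subsection{Statistical Framework}

There are $k+1$ independent Gaussian populations with unknown means and unknown variances $\sigma_i^2$. The largest mean exceeds the others by at least $\Delta$ and must be identified with probability at least $p\in(0,1)$. Both procedures first take $N_0=\nu+1\ge2$ observations from each population and compute the unbiased variance estimates $S_i^2$. They then enlarge the $i$th sample to size
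\begin{equation}\label{eq:Ni}
N_i=\max\big\{N_0+1,\ \lceil h^2S_i^2/\Delta^2\rceil\big\}.
\end{equation}
Their costs differ only through the constant $h$.

Below, $T$ and $T'$ are independent Student variables with $\nu$ degrees of freedom. Their c.d.f.\ is $G$, their tail is $\bar G:=1-G$, and their density is
\[
g(t)=\nu\gamma_\nu^\nu\,(\nu+t^2)^{-\frac{\nu+1}2},\qquad
\gamma_\nu:=\Bigg[\frac{\Gamma(\frac{\nu+1}2)}{\nu^{1-\frac\nu2}\sqrt\pi\,\Gamma(\frac\nu2)}\Bigg]^{1/\nu}.
\]

\subsection{The Procedures of Dudewicz--Dalal and Rinott}

Dudewicz and Dalal \cite{DD} compare weighted sample means and take $h=h_k^{(1)}$. Rinott \cite{Rin} compares ordinary sample means and proposes $h=h_k^{(2)}$ for practical use. Here $h_k^{(j)}$ solves $f_j(h,k)=p$, with
\[
f_1(h,k):=\EE\big[G(h+T)^k\big],\qquad f_2(h,k):=\big[\EE\,G(h+T)\big]^k .
\]
The constant $h_k^{(2)}$ is an upper bound for Rinott's exact constant $h_k^*$, which solves
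\[
f_*(h,k):=\EE\big[\psi(h,R)^k\big]=p,\qquad
\psi(h,r):=\EE\,\Phi\bigg(\frac{h}{\sqrt{1/R'+1/r}}\bigg).
\]
Here $R$ and $R'$ have the law of $\chi^2_\nu/\nu$, and $\Phi$ is the standard Gaussian c.d.f. As functions of $h$, all of $f_1,f_2,f_*$ are continuous, strictly increasing c.d.f.'s. The three constants are their $p$-quantiles, so they exist and are unique.

\subsection{Asymptotic Efficiency}

Let $q_p:=(-\ln p)^{-1/\nu}$ be the $p$-quantile of the Fr\'echet c.d.f.\ $\exp(-x^{-\nu})$.

\begin{theorem}\label{thm:two}
For fixed $\nu\ge1$ and $p\in(0,1)$, as $k\to\infty$,
\[
h_k^{(1)}\sim\gamma_\nu k^{1/\nu}q_p,\qquad h_k^{(2)}\sim2^{1/\nu}\gamma_\nu k^{1/\nu}q_p .
\]
\end{theorem}

\begin{proof}
Fix $x>0$ and put $h=\gamma_\nu k^{1/\nu}x$. Integrating $g(t)\sim\nu\gamma_\nu^\nu t^{-\nu-1}$ gives $\bar G(t)\sim(\gamma_\nu/t)^\nu$ as $t\to\infty$. Hence
\begin{equation}\label{eq:tail}
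k\bar G(h+t)\to x^{-\nu}\ \text{ for each fixed }t,\qquad \sup_k\,k\bar G(h/2)<\infty .
\end{equation}
By bounded convergence,
\[
f_1(h,k)=\EE\big[(1-\bar G(h+T))^k\big]\to\exp(-x^{-\nu}).
\]
Since $T$ is symmetric, $f_2(h,k)=\big(1-\PP(T+T'>h)\big)^k$. The summands are exchangeable and almost surely distinct, so
\begin{equation}\label{eq:AK}
\PP(T+T'>h)=2\,\PP(T'>h-T,\ T'>T)=2\,\EE\,\bar G\big(\max\{h-T,\,T\}\big).
\end{equation}
The maximum is always at least $h/2$, and for each value of $T$ it equals $h-T$ once $k$ is large. So \eqref{eq:tail} and bounded convergence give $k\,\PP(T+T'>h)\to2x^{-\nu}$, that is,
\[
f_2(h,k)\to\exp(-2x^{-\nu}).
\]
The function $\exp(-jx^{-\nu})$ is strictly increasing and equals $p$ at $x=j^{1/\nu}q_p$. Now (Q) gives both assertions.
\end{proof}

\begin{remark}\label{rem:three}
In \cite{JZ} the tail of $T+T'$ is obtained from Ghosh's hypergeometric formula for its density \cite{Ghosh}, Euler's transformation and Gauss's summation theorem. Results on domains of attraction and their Theorem 2.2 complete the argument. The hypergeometric step could be replaced by a general theorem on convolutions of regularly varying tails \cite[VIII.8]{Feller} or densities \cite{BGO}, but this only moves the work into that theorem. Identity \eqref{eq:AK} does the work in one line. Being exact, it needs no separate upper and lower estimates and no auxiliary parameter. It is the two-variable case of the identity in \cite{AK}, where the lower bound on the maximum is also used.
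\end{remark}

Let $\mu_k^{(j)}:=\sum_{i=1}^{k+1}\EE N_i$ be the expected sample size when $h=h_k^{(j)}$, and let $v_k:=\frac1{k+1}\sum_{i=1}^{k+1}\sigma_i^2$.

\begin{corollary}\label{cor:eff}
If $k^{2/\nu}v_k\to\infty$, for instance if the variances are bounded away from zero, then $\mu_k^{(2)}/\mu_k^{(1)}\to2^{2/\nu}$.
\end{corollary}

\begin{proof}
By \eqref{eq:Ni}, $0\le N_i-h^2S_i^2/\Delta^2\le N_0+1$. Hence $\mu_k^{(j)}/(k+1)=\big(h_k^{(j)}\big)^2v_k/\Delta^2+O(1)$. By Theorem~\ref{thm:two}, the main terms tend to infinity and their ratio tends to $2^{2/\nu}$.
\end{proof}

A condition on the variances is implicit in \cite{JZ}, and one is needed: if $k^{2/\nu}v_k\to0$, both expected sample sizes are asymptotic to $(N_0+1)k$. A version with identically distributed random variances is proved in \cite{Jac}.

The proof of Theorem~\ref{thm:two} also handles Rinott's exact constant. Corollary 1 of \cite{JZ} gives $h_k^*-h_k^{(1)}=O(k^{1/\nu})$, and the first question in their Section 5 asks for the asymptotics of $h_k^*$.

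\begin{theorem}\label{thm:star}
For fixed $\nu\ge1$ and $p\in(0,1)$, $h_k^*\sim h_k^{(1)}$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Keep $h=\gamma_\nu k^{1/\nu}x$, fix $r>0$, and let $B\sim N(0,1/r)$ be independent of $T$. Writing $T$ as a standard Gaussian divided by an independent $\sqrt{R'}$ shows that $\psi(h,r)=\PP(T+B\le h)$. Thus
\[
k\big(1-\psi(h,r)\big)=\EE\big[k\bar G(h-B);\,B\le h/2\big]+\EE\big[k\bar G(h-B);\,B>h/2\big].
\]
The first term tends to $x^{-\nu}$ by \eqref{eq:tail} and bounded convergence. The second is at most $k\,\PP(B>h/2)\le ke^{-rh^2/8}\to0$. So $\psi(h,r)^k\to\exp(-x^{-\nu})$ for every $r>0$. By bounded convergence $f_*(h,k)$ has the same limit, and (Q) applies.
\end{proof}

\begin{remark}
The case $\nu=\infty$, that is $G=\Phi$, is Theorem 4.3 of \cite{JZ} and follows from Section~\ref{sec:RS}. In this case $f_1(h,k)=\PP(M_k+M'_1\le h)$ and $f_2(h,k)=\PP(\sqrt2\,M_k\le h)$. Hence \eqref{eq:tight} gives $h_k^{(1)}=\sqrt{2\ln k}+O(1)$ and $h_k^{(2)}=2\sqrt{\ln k}+O(1)$.
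\end{remark}

\section{Discussion}

The selection results of \cite{JZ} rest on the two identities \eqref{eq:shift} and \eqref{eq:AK}. The second also explains the factor $2^{2/\nu}$. A comparison with the best population fails when either of its two Student errors is large. In $f_1$ the error of the best population is shared by all $k$ comparisons, so there are about $k$ chances of a large error. In $f_2$ it is drawn afresh for each comparison, so there are $2k$ chances, and indeed $h_k^{(2)}\sim h_{2k}^{(1)}$. By Theorem~\ref{thm:star}, the whole first-order loss comes from replacing $h_k^*$ by $h_k^{(2)}$, and none of it from the use of ordinary sample means.

Throughout, $\nu$ is fixed as $k\to\infty$. We have not revisited Section 4.6 of \cite{JZ}, which supports a conjecture that the first stage should grow logarithmically in $k$. Identity \eqref{eq:AK} holds for every $\nu$, but that regime would require a substitute for \eqref{eq:tail} that allows $\nu$ to grow with $k$.

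\begin{thebibliography}{99}

\bibitem{AK} Asmussen, S. and Kroese, D.~P. (2006). Improved algorithms for rare event simulation with heavy tails. \emph{Adv. Appl. Probab.} 38, 545--558.

\bibitem{Barbe} Barbe, Ph. (2008). An elementary approach to extreme values theory. arXiv:0811.0753.

\bibitem{Bech} Bechhofer, R.~E. (1954). A single-sample multiple decision procedure for ranking means of normal populations with known variances. \emph{Ann. Math. Statist.} 25, 16--39.

\bibitem{BGO} Bingham, N.~H., Goldie, C.~M. and Omey, E. (2006). Regularly varying probability densities. \emph{Publ. Inst. Math. (Beograd)} 80(94), 47--57.

\bibitem{BNST} Butucea, C., Ndaoud, M., Stepanova, N.~A. and Tsybakov, A.~B. (2018). Variable selection with Hamming loss. \emph{Ann. Statist.} 46, 1837--1875. arXiv:1512.01832.

\bibitem{DD} Dudewicz, E.~J. and Dalal, S.~R. (1975). Allocation of observations in ranking and selection with unequal variances. \emph{Sankhy\=a Ser. B} 37, 28--78.

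\bibitem{Feller} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem{GS} Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. \emph{Bernoulli} 26, 2605--2638. arXiv:1811.05124.

\bibitem{Ghosh} Ghosh, B.~K. (1975). On the distribution of the difference of two $t$-variables. \emph{J. Amer. Statist. Assoc.} 70, 463--467.

\bibitem{Gne} Gnedenko, B. (1943). Sur la distribution limite du terme maximum d'une s\'erie al\'eatoire. \emph{Ann. of Math.} 44, 423--453.

\bibitem{HFL} Hong, L.~J., Fan, W. and Luo, J. (2020). Review on ranking and selection: a new perspective. arXiv:2008.00249.

\bibitem{Jac} Jacobovic, R. (2018). Asymptotic comparison of two-stage selection procedures under quasi-Bayesian framework. arXiv:1812.10742.

\bibitem{JZ} Jacobovic, R. and Zuk, O. (2017). On the asymptotic efficiency of selection procedures for independent Gaussian populations. \emph{Electron. J. Stat.} 11, 5375--5405. Statements and numbering are cited from arXiv:1707.00314.

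\bibitem{Rin} Rinott, Y. (1978). On two-stage selection procedures and related probability-inequalities. \emph{Comm. Statist. Theory Methods} 7, 799--811.

\bibitem{RS} Robbins, H. and Siegmund, D. (1968). Iterated logarithm inequalities and related statistical procedures. In \emph{Mathematics of the Decision Sciences, Part 2}. Amer. Math. Soc.

\end{thebibliography}
\end{document}
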